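\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Beep-and-Boost: A Short Proof for Set Cover\\
with Beeps and with Few Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two \textsc{SetCover} theorems of
G\"otte, Kolb, Scheideler and Werthmann. An instance with $n$ elements and $m$
sets is a synchronous bipartite network whose nodes start together and know its
maximum degree $\Delta\ge2$. For every integer $1\le k\le\log_2\Delta$, we compute
a cover with expected approximation ratio at most $5k\Delta^{2/k}$ in $O(k^2)$
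slots of the \textsc{Beeping} model. The original bounds were
$O(\log^2\Delta\cdot\Delta^{3/k})$ and $O(k^3)$. In the $KT_0$-\textsc{Congest}
model, the same algorithm achieves expected ratio $O(\log\Delta)$ in time
$O(\log^2\Delta)$ and sends $\tilde O(\sqrt\Delta\,(n+m))$ messages with high
probability. Each set merely raises its probability of joining the cover when it
hears a beep and lowers it when it does not. The approximation analysis consists
of two short computations of an expectation.
\end{abstract}

\section{Introduction}

An instance of \textsc{SetCover} consists of a ground set $\mathcal U$ of $n$
elements and a family $\mathcal S$ of $m$ subsets whose union is $\mathcal U$. We
want a smallest subfamily with the same union. In the distributed version, every
set and every element is a node, and a set is linked to the elements it contains.
We write $\Delta$ for the maximum degree of this network.

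The greedy algorithm prefers sets of large \emph{span}, that is, sets with many
uncovered elements. Its distributed versions usually compute spans exactly, which
takes traffic on every link and nodes that can count their messages. G\"otte,
Kolb, Scheideler and Werthmann~\cite{GKSW} showed that both can be avoided. Their
main theorem concerns the \textsc{Beeping} model, where a listening node learns
only whether some neighbor transmitted. For a parameter $k>3$, it gives expected
approximation ratio $O(\log^2\Delta\cdot\Delta^{3/k})$ in time $O(k^3)$. Their
second theorem concerns the $KT_0$-\textsc{Congest} model. It gives expected
ratio $O(\log\Delta)$ in time $O(\log^2\Delta)$, using
$\tilde O(\sqrt\Delta\,(n+m))$ messages with high probability.\footnote{The
notation $\tilde O$ suppresses factors polylogarithmic in $n+m$. Our comparisons
are with the arXiv version of~\cite{GKSW}. As in the model and proofs of that
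paper, $\Delta$ bounds the degrees of both sets and elements.}

Their algorithm lets each set wake up at a random time and estimate its span from
a sample of the elements. The analysis has three parts. The first is a greedy
charging argument. The second bounds the number of sets that cover an element at
the same moment, by fixing all other randomness and studying the order statistics
of the wake-up times. The third bounds the error of the estimates in both
directions. This suggests a question:
\begin{center}
(Q) \emph{Can both theorems be proved without estimating spans at all?}
\end{center}

They can. In the same models, with simultaneous wake-up and known $\Delta$, we
obtain expected ratio $O(\log\Delta\cdot\Delta^{2/k})$ in $O(k^2)$ slots of the
\textsc{Beeping} model (Theorem~\ref{thm:beep}), which improves both original
bounds. The $KT_0$ result (Theorem~\ref{thm:kt0}) follows by simulating this
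algorithm without changing any of its decisions.

Our technical contribution is to replace estimation by feedback. Each set holds a
weight, which is its probability of joining the cover. Uncovered elements beep at
random. A beep multiplies the weight by $\Delta^{1/k}$, and silence divides it by
$\Delta^{1/k}$. The total weight then serves as a potential. It grows only through
uncovered elements, and an element that lies in much weight is unlikely to stay
uncovered. A telescoping sum turns this into a bound on the cost. The proof of
Theorem~\ref{thm:beep} needs no concentration inequality and conditions on nothing
but the past.

After the related work and some preliminaries, Section~\ref{sec:beep} treats the
\textsc{Beeping} model and Section~\ref{sec:kt0} treats the $KT_0$ model.

\subsection{Related Work}

Running the greedy algorithm in phases of geometrically decreasing span is
classical; see Berger, Rompel and Shor~\cite{BRS} and Jia, Rajaraman and
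Suel~\cite{JRS}. Kuhn and Wattenhofer~\cite{KW} obtained expected ratio
$O(k\Delta^{2/k}\log\Delta)$ for \textsc{DominatingSet} in $O(k^2)$ rounds of
message passing.

Grunau, Mitrovi\'c, Rubinfeld and Vakilian~\cite{GMRV} let the sets of large span
join with geometrically increasing probabilities. They show, by deferred decisions
and an induction, that an element is first covered by $O(1)$ sets in expectation.
Dhulipala, Dinitz, {\L}\k{a}cki and Mitrovi\'c~\cite{DDLM} analyze a refined
sampling process of this kind. Ji, Pai and Pemmaraju~\cite{JPP} recently extended
the algorithm of~\cite{GMRV} to expected ratio $O(k\Delta^{2/k})$ in $O(k^2)$
\textsc{Congest} rounds. The sets in these algorithms compute or estimate their
spans. Theorem~\ref{thm:beep} attains the trade-off of~\cite{JPP} with beeps alone.

Several of our ingredients are borrowed. Geometrically growing join probabilities
appear in~\cite{GMRV,GKSW}, and we compare each phase with the optimum as
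in~\cite{GMRV}. Random beeps of uncovered elements, and the split of the $KT_0$
algorithm into two stages at span $\sqrt\Delta$, come from~\cite{GKSW}. Adjusting
a probability up and down in response to beeps was used for maximal independent
set by Scott, Jeavons and Xu~\cite{SJX}, where a beep \emph{lowers} the
probability; see also Ghaffari~\cite{Gha}. To our knowledge, using such a rule in
place of span estimates, and the resulting analysis, are new. Our proofs rely on
no result from these papers.

\section{Preliminaries}

Let $G$ be the bipartite graph that joins each set to its elements, and let
$\Delta$ be its maximum degree. We assume $\Delta\ge2$, since for $\Delta=1$ the
nonempty sets form the optimal cover. We also assume that no set is empty. This
costs nothing: in the $KT_0$ model an empty set sees that it has no links, and in
the \textsc{Beeping} model it finds out in one extra slot in which all elements
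beep. If $\OPT$ denotes the size of a minimum cover, then
\begin{equation}\label{eq:size}
m\le \Delta n\le\Delta^2\,\OPT .
\end{equation}
We write $\log$ for $\log_2$. The following standard bound is needed only to count
messages in Section~\ref{sec:kt0}.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $X$ is a sum of independent $0/1$ variables with $\E[X]\le\mu$, then
$\Pr[X>2\mu+L]\le\exp(-L)$ for every $L\ge0$.
\end{lemma}
\begin{proof}
Apply Markov's inequality to $\exp(X)$, whose mean is at most
$\exp((e-1)\mu)\le\exp(2\mu)$.
\end{proof}

\section{A \textsc{SetCover} Algorithm for the \textsc{Beeping} Model}
\label{sec:beep}

We work in the variant of the \textsc{Beeping} model~\cite{CK} used
in~\cite{GKSW}.
\begin{enumerate}
\item The network is $G$. Nodes are anonymous and have private random coins. A
node knows $\Delta$ and whether it is a set or an element, but not its degree.
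\item In each time \emph{slot}, a node beeps or listens, never both. A listener
hears a beep if at least one neighbor beeps, and hears silence otherwise.
\item All nodes start in the same slot.
\end{enumerate}

\begin{theorem}\label{thm:beep}
Let $k$ be an integer known to all nodes. If $1\le k\le\log\Delta$, then
Algorithm~\ref{alg} takes $8k^2$ slots in this model, always outputs a cover, and
the expected size of the cover is at most $5k\Delta^{2/k}\cdot\OPT$.
Consequently, for every $k\ge1$, expected approximation ratio
$O(\log\Delta\cdot\Delta^{2/k})$ is achievable in $O(k^2)$ slots.
\end{theorem}

For $1\le k\le\log\Delta$, put $\alpha:=\Delta^{1/k}\ge2$ and
$p_i:=\alpha^i/\Delta$. The algorithm has $k$ \emph{phases}, a phase has $4k$
\emph{rounds}, and a round has two slots. The purpose of phase $i$ is to bring all
spans down to about $1/p_i$. A set with a much larger span keeps hearing beeps, so
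its weight climbs until it joins. A set that has already joined simply continues
to run the same code, and joining again has no effect.

\begin{algorithm}[ht]
\caption{\textsc{Beep-and-Boost} (all coin flips are independent)}\label{alg}
\begin{algorithmic}
\For{phase $i=1,\dots,k$}
  \State Every set $s$ resets its weight to $w(s):=\Delta^{-2}$.
  \For{round $t=1,\dots,4k$}
    \State \textbf{Slot 1.} With probability $\min\{1,w(s)\}$, set $s$ joins the
           solution and beeps.
    \State \phantom{\textbf{Slot 1.}} Elements listen. An element that hears a
           beep is covered from now on.
    \State \textbf{Slot 2.} Every uncovered element beeps with probability $p_i$.
    \State \phantom{\textbf{Slot 2.}} Sets listen. On a beep,
           $w(s):=\alpha\,w(s)$. On silence, $w(s):=w(s)/\alpha$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Fix a phase $i$ and write $p=p_i$. Let $U_0$ be the set of elements that are
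uncovered when the phase begins. Let $U_t$ be the set of those still uncovered
after slot~1 of round $t$, and let $B_t\subseteq U_t$ consist of those that beep
in slot~2. Let $w_t(s)$ be the weight of $s$ after $t-1$ rounds of the phase. We
define the \emph{total weight}, the \emph{load} of an element $u$, and the
\emph{span} of a set $s$ by
\[
W_t:=\sum_{s\in\mathcal S}w_t(s),\qquad
\ell_t(u):=\sum_{s\ni u}w_t(s),\qquad
d_t(s):=|s\cap U_t| .
\]
Given everything before round $t$, an element $u\in U_{t-1}$ stays uncovered in
this round with probability
\begin{equation}\label{eq:survive}
\pi_t(u):=\prod_{s\ni u}\bigl(1-\min\{1,w_t(s)\}\bigr)\le\exp(-\ell_t(u)).
\end{equation}
Given everything before slot~2 of round $t$, a set $s$ hears silence in this slot
with probability
\begin{equation}\label{eq:silent}
(1-p)^{d_t(s)}\le\exp(-p\,d_t(s)).
\end{equation}
We first bound the cost of the phase and then its progress.

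\begin{lemma}[Cost]\label{lem:cost}
The expected number of sets that join during the phase is at most
$2m/\Delta^2+2\alpha p\,\E|U_0|$.
\end{lemma}
\begin{proof}
The expected number is at most $C:=\sum_{t=1}^{4k}\E[W_t]$. A set that hears
silence loses at least half of its weight. A set that hears a beep contains an
element of $B_t$, so its weight is counted in the load of that element. Hence
\begin{equation}\label{eq:potential}
W_{t+1}\le\frac{W_t}{2}+\alpha\sum_{u\in B_t}\ell_t(u).
\end{equation}
By \eqref{eq:survive} we have $(1+\ell_t(u))\,\pi_t(u)\le1$, that is,
$\ell_t(u)\,\pi_t(u)\le1-\pi_t(u)$. Given everything before round $t$, an element
$u\in U_{t-1}$ belongs to $B_t$ with probability $p\,\pi_t(u)$. Therefore
\[
\E\sum_{u\in B_t}\ell_t(u)
= p\,\E\sum_{u\in U_{t-1}}\ell_t(u)\,\pi_t(u)
\le p\,\E\sum_{u\in U_{t-1}}\bigl(1-\pi_t(u)\bigr)
= p\,\bigl(\E|U_{t-1}|-\E|U_t|\bigr).
\]
Take expectations in \eqref{eq:potential} and sum over $t=1,\dots,4k$. The last
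terms telescope, which gives $C-W_1\le C/2+\alpha p\,\E|U_0|$. Since
$W_1=m/\Delta^2$, the lemma follows.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
For every set $s$,
\begin{equation}\label{eq:progress}
k\cdot d_{4k}(s)\le\sum_{t=1}^{4k}d_t(s)\cdot
\mathbf 1[\,s\text{ hears silence in round }t\,].
\end{equation}
Moreover, $\E[d_{4k}(s)]\le2/p$.
\end{lemma}
\begin{proof}
If $s$ hears silence at least $k$ times, then \eqref{eq:progress} holds because
spans never increase. Otherwise, $s$ hears at least $3k$ beeps and fewer than $k$
silences in the first $4k-1$ rounds. Then $w_{4k}(s)\ge\alpha^{2k}\Delta^{-2}=1$,
so $s$ joins in round $4k$ and $d_{4k}(s)=0$.

By \eqref{eq:silent} and the inequality $x\exp(-x)\le1/2$, each of the $4k$ terms
on the right of \eqref{eq:progress} has expectation at most $1/(2p)$. Dividing by
$k$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beep}]
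In the last phase $p_k=1$, so a set of positive span never hears silence. By
\eqref{eq:progress}, all spans end at $0$. Thus the output is a cover.

At the start of phase $i$, every set has expected span at most
$2/p_{i-1}=2\alpha/p_i$. For $i>1$ this is Lemma~\ref{lem:progress}, and for $i=1$
it holds because $1/p_0=\Delta$. Every uncovered element lies in one of the sets
of a fixed minimum cover, so $\E|U_0|\le(2\alpha/p_i)\,\OPT$. By
Lemma~\ref{lem:cost} and \eqref{eq:size}, phase $i$ adds at most
\[
(2+4\alpha^2)\,\OPT\le5\alpha^2\,\OPT
\]
sets in expectation. Summing over the $k$ phases gives $5k\Delta^{2/k}\cdot\OPT$.

This is at most $5\log\Delta\cdot\Delta^{2/k}\cdot\OPT$, which proves the last
claim for $k\le\log\Delta$. For larger $k$, run the algorithm with parameter
$\lfloor\log\Delta\rfloor$. Then $\alpha<4$, and the ratio is at most
$80\log\Delta$.
\end{proof}

\subsection{Extension to \textsc{DominatingSet}}

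Let $H$ be a beeping network of maximum degree $\Delta-1$. Its dominating sets are
the covers of its nodes by closed neighborhoods, so each node $v$ plays two roles:
the element $v$ and the set $N[v]$. In each slot, only one of the roles may beep
and the other listens. If the first role beeps, then the second would hear it,
because $v\in N[v]$. So $v$ knows the outcome without listening. If the first role
does not beep, then $v$ is free to listen. Algorithm~\ref{alg} therefore runs on
$H$ slot for slot, and Theorem~\ref{thm:beep} holds for \textsc{DominatingSet} as
well.

\section{A $KT_0$ Algorithm with Few Messages}\label{sec:kt0}

The $KT_0$-\textsc{Congest} model is as follows.
\begin{enumerate}
\item The network is again $G$. Nodes have no identifiers, but they tell their
links apart by port numbers. They know $\Delta$.
\item In each synchronous step, a node may send a message of $O(\log n)$ bits over
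each of its links.
\item All nodes start in the same step.
\end{enumerate}
Unlike~\cite{GKSW}, we do not need the nodes to know an approximation of $\log n$.
Put $N:=n+m$, and note that $N>\Delta\ge2$.

\begin{theorem}\label{thm:kt0}
In this model there is an algorithm that takes $O(\log^2\Delta)$ steps, always
outputs a cover, and has expected approximation ratio $O(\log\Delta)$. For every
constant $c>0$, with probability at least $1-N^{-c}$ it sends
$O(\sqrt\Delta\,N\log^2\Delta\,\log N)$ messages, each of one bit.
\end{theorem}

We simulate Algorithm~\ref{alg} with $k=\lfloor\log\Delta\rfloor$, so that
$2\le\alpha<4$. Let $h=\lceil k/2\rceil$. Then
$1/\sqrt\Delta\le p_h\le2/\sqrt\Delta$. As in~\cite{GKSW}, there are two stages.
The \emph{first stage} consists of phases $1,\dots,h$. Here a node beeps by
sending a message over all its links. The \emph{second stage} begins with a step
in which every uncovered element \emph{registers} its links, by sending a message
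over each of them. In the remaining phases, beeps are sent over registered links
only.

An element that is covered in the first stage never beeps again and needs no
further information. So the simulation makes the same decisions as
Algorithm~\ref{alg}, and Theorem~\ref{thm:beep} gives correctness, running time
and approximation ratio. It remains to count messages. Let $L:=(c+5)\ln N$.

\begin{lemma}\label{lem:good}
With probability at least $1-N^{-c}$, the following hold in every round $t$ of
every phase.
\begin{enumerate}
\item[(a)] $|B_t|\le2pn+L$.
\item[(b)] At most $2W_t+L$ sets beep.
\item[(c)] Every $u\in U_t$ has $\ell_t(u)\le L$.
\item[(d)] Every set $s$ that hears silence has $d_t(s)\le L/p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on everything before the slot in question. By Lemma~\ref{lem:chernoff},
each of (a) and (b) fails with probability at most $\exp(-L)$. The same bound
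holds for each element in (c), by \eqref{eq:survive}, and for each set in (d), by
\eqref{eq:silent}. The total failure probability is at most
$4k^2(N+2)\exp(-L)\le N^5\exp(-L)=N^{-c}$.
\end{proof}

From now on, assume that (a)--(d) hold. We consider the two stages in turn.

\begin{lemma}\label{lem:stage1}
Each round of the first stage uses $O(L\sqrt\Delta\,N)$ messages.
\end{lemma}
\begin{proof}
Put $b:=4n/\sqrt\Delta+L$. Since $p\le2/\sqrt\Delta$, (a) gives $|B_t|\le b$. Then
\eqref{eq:potential} and (c) give $W_{t+1}\le W_t/2+4Lb$. Every phase starts with
$W_1\le n/\Delta\le b$ by \eqref{eq:size}, so $W_t\le8Lb$ by induction. By (a) and
(b), at most $b+16Lb+L\le18Lb$ nodes beep in the round. They send at most
$18Lb\Delta=O(L\sqrt\Delta\,n+L^2\Delta)$ messages. Finally,
$L\sqrt\Delta=O(N)$, so $L^2\Delta=O(L\sqrt\Delta\,N)$.
\end{proof}

\begin{lemma}\label{lem:stage2}
At most $L\sqrt\Delta\,m$ links are registered.
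\end{lemma}
\begin{proof}
The number of registered links at a set $s$ is its span $d_{4k}(s)$ at the end of
phase $h$. If this is positive, then by \eqref{eq:progress} the set heard silence
in some round $t$ of that phase. By (d),
$d_{4k}(s)\le d_t(s)\le L/p_h\le L\sqrt\Delta$.
\end{proof}

In the second stage, a registered link carries one registration and at most two
messages per round, and the other links carry nothing. There are $4k^2$ rounds in
all. Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} therefore bound the total number
of messages by $O(k^2L\sqrt\Delta\,N)$, which proves Theorem~\ref{thm:kt0}.\qed

\section{Conclusion and Future Work}

One multiplicative feedback rule yields both algorithmic theorems of~\cite{GKSW},
with better bounds in the \textsc{Beeping} model. We have not revisited the
message lower bound of that paper. Our analysis loses a factor $\Delta^{1/k}$
twice, once in the weight update and once between consecutive phases. We leave
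open whether $O(k^2)$ slots of beeping suffice for expected ratio
$O(k\Delta^{1/k})$, and whether the rule extends to sets with costs.

\end{document}
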